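# An Optimal Barrier for the Primal Dual Hybrid Gradient Method on Random Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Cipolla and Vuong replaced the projection in the Primal Dual Hybrid Gradient (PDHG) method by a logarithmic barrier step, and observed that this accelerates some linear programs but not others. We determine when a barrier helps, and which barrier is best, on Gaussian linear programs in which a fraction of order $t^\alpha$ of the coordinates lies within $t$ of degeneracy, where $0<\alpha<2$. Independently of the dimension, and up to a logarithmic factor, restarted PDHG reaches relative KKT error $\epsilon$ in $\epsilon^{-\alpha/(1+\alpha)}$ iterations with the projection, in $\epsilon^{-\alpha/\max\{2,1+\alpha\}}$ iterations with the logarithmic barrier, and in $\epsilon^{-\alpha/(2+\alpha)}$ iterations with the barrier whose proximal map is the softplus function. All three exponents are sharp. The last is optimal among all algorithms that access the constraint matrix through matrix-vector products. Thus the logarithmic barrier improves the exponent exactly when $\alpha<1$. On Todd's classical model, where $\alpha=1$, the softplus barrier lowers the complexity from $\epsilon^{-1/2}$ to the optimal $\epsilon^{-1/3}$.

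## 1 Introduction

Consider the linear programming (LP) problem
$$
\min_{x\in\mathbb R^n}\ c^\top x\quad\text{s.t.}\quad Ax=b,\ x\ge0,\tag{1}
$$
with $A\in\mathbb R^{m\times n}$ and dual constraints $A^\top y+s=c$, $s\ge0$. When factorizations are too expensive, a standard choice is PDHG [5], which needs only products with $A$ and $A^\top$ and underlies the solver PDLP [1].

Restarted PDHG converges linearly [2, 14]. However, its rate depends on the sharpness of the instance, and fast convergence often begins only after a long active set identification phase. Lu and Yang [13] related the length of this phase to nearly degenerate coordinates, for which $x_i^*+s_i^*$ is small at the optimum. See also [12].

Zhou, Cipolla and Vuong [21] proposed Barrier PDHG (BPDHG), which applies PDHG to logarithmic barrier problems with a decreasing parameter $\mu$. They prove a local error bound with constant $O(1/\mu)$ and an iteration bound that is at best quadratic in the inverse accuracy. Their barrier version of PDLP is faster than the original on 109 of 381 test instances, and they ask which features of an LP decide the comparison. We know of no theorem showing that a barrier improves on the projection, either for BPDHG or for the earlier ADMM-based method [11]. A common framework for these methods is given in [17].

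We answer the question for random LPs with a planted optimum. Todd [18] introduced such models, and Xiong [20] used them to prove high-accuracy bounds for restarted PDHG that are polynomial in $n$. Our interest is in a prescribed tolerance $\epsilon$ and a very large $n$, where the general dimension-free guarantee is $O(1/\epsilon)$. The deciding feature turns out to be the *margin exponent* $\alpha$: a fraction of order $t^\alpha$ of the coordinates satisfies $x_i^*+s_i^*\le t$. We borrow the name from classification [15].

The mechanism is as follows. Write $\mu=\nu^2$. About $n\nu^\alpha$ coordinates lie in the region where the barrier is curved, and we show that they give the barrier problem a condition number $O(\nu^{-\alpha})$. The price is a duality gap. The logarithmic barrier adds $\nu^2$ to the gap at each of the $n$ coordinates. A barrier with a rapidly decaying tail gives the same conditioning and pays only for the nearly degenerate ones. We use the barrier whose proximal map is $\nu\log(1+e^{v/\nu})$, the smoothing function of Chen and Mangasarian [6], now known as softplus.

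### 1.1 Contribution

1. For both barriers we prove an error bound with the dimension-free constant $C\nu^{-\alpha}=C\mu^{-\alpha/2}$ (Theorem 1).

2. We show that a restarted method, which does not need to know $\alpha$, reaches relative KKT error $\epsilon$ in $O(\epsilon^{-\beta}\log(1/\epsilon))$ iterations, with the following exponents (Theorem 2).

   | primal step | exponent $\beta$ | $\alpha=1/2$ | $\alpha=1$ |
   |---|---|---|---|
   | projection | $\beta_{\rm proj}=\alpha/(1+\alpha)$ | $1/3$ | $1/2$ |
   | logarithmic barrier | $\beta_{\log}=\alpha/\max\{2,1+\alpha\}$ | $1/4$ | $1/2$ |
   | softplus barrier | $\beta_{\rm sp}=\alpha/(2+\alpha)$ | $1/5$ | $1/3$ |

3. We prove that each exponent is sharp for its type of step, and that no matrix-vector algorithm of any kind improves on $\beta_{\rm sp}$ (Theorem 3).

The lower bounds build on the work of Celentano, Montanari and Wu [4] and of Montanari and Wu [16], who treat first order methods with Lipschitz updates. We use their state evolution recursion and the orthogonalization idea of [16], and add an argument that covers arbitrary algorithms.

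Section 2 defines the model and lists the standard facts we need. Section 3 presents the method and the upper bounds. Section 4 proves the lower bounds and compares the three steps.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\mathbb B$ for the unit ball. The orthogonal projections onto a subspace $V$ and its complement are $P_V$ and $P_V^\perp$. The vectors supported on $S$ form the subspace $\mathbb R^S$. A *Gaussian* vector or matrix has independent standard normal entries. The Gaussian width of a set is $\mathrm w(\mathcal V)=\mathbb E\sup_{v\in\mathcal V}\langle g,v\rangle$, with $g$ Gaussian.

Fix $\alpha\in(0,2)$ and $\gamma\in(0,1/2)$, and let $\gamma n\le m\le(1-\gamma)n$. The letter $C$ denotes positive constants that depend only on $\alpha,\gamma$ and may change from line to line. Constants $C_D$ may also depend on $D$. We write $\asymp$ for equality up to factors $C$.

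**Definition 1 (Random LP).** Draw independently:

- a uniformly random set $B$ of $m$ indices, with complement $N$;
- a matrix $A$ with independent $\mathcal N(0,1/n)$ entries, and a Gaussian vector $\xi\in\mathbb R^m$;
- numbers $u_1,\dots,u_n>0$ with density $f(v)\propto v^{\alpha-1}e^{-v^2/2}$.

Set
$$
x^*=(u_B,0_N),\quad s^*=(0_B,u_N),\quad b=Ax^*,\quad y^*=b+\xi,\quad c=A^\top y^*+s^*.
$$

Almost surely $z^*=(x^*,y^*)$ is the unique primal dual solution. For $\alpha=1$ the $u_i$ are half-normal, as in Todd's model [18, 20]. The choice of $y^*$ does not affect $x^*$ or $s^*$. Ours makes the optimal value of order $n$, so that the relative gap below measures the gap per coordinate.

**Definition 2 (Accuracy).** A *triple* is a point $(x,y,s)$ with $x,s\ge0$. Its relative KKT error, as in [21], is
$$
\mathrm{KKT}=\max\Big\{\frac{\|Ax-b\|}{1+\|b\|},\ \frac{\|c-A^\top y-s\|}{1+\|c\|},\ \frac{|c^\top x-b^\top y|}{1+|c^\top x|+|b^\top y|}\Big\}.
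$$
We also use
$$
\mathcal R=\frac{\|(c-A^\top y-s,\ Ax-b)\|}{\sqrt n},\qquad \mathcal G=\frac{\langle s^*,x\rangle+\langle x^*,s\rangle}{n}.
$$

**Proposition 1 (Standard estimates).**

(a) [19] A 1-Lipschitz function of a Gaussian vector exceeds its mean by more than $2\theta$ with probability at most $e^{-\theta^2}$. For a uniformly random matrix in $SO(d)$, with the Frobenius metric, the same holds with $C\theta/\sqrt d$ in place of $2\theta$. If $\mathcal V_1,\dots,\mathcal V_J\subset\rho\mathbb B$, then $\mathrm w(\bigcup_j\mathcal V_j)\le\max_j\mathrm w(\mathcal V_j)+C\rho\sqrt{\log J}$.

(b) [19] For $d\le n$, the singular values of an $n\times d$ Gaussian matrix are within $\sqrt d+2\theta$ of $\sqrt n$ with probability at least $1-2e^{-\theta^2}$.

(c) [9] If $h_1,\dots,h_J$ are independent Gaussian vectors and $\varphi$ is 1-Lipschitz with $\varphi(0)=0$, then symmetrization and contraction give
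$$
\mathbb E\sup_{v\in\mathcal V}\sum_{i}\big(\mathbb E\varphi(\langle h_i,v\rangle)-\varphi(\langle h_i,v\rangle)\big)\le2\sqrt J\,\mathrm w(\mathcal V).
$$

(d) [7, Proposition 10.4] If $4\le j\le d-2$, the pseudoinverse of a $d\times(d-j)$ Gaussian matrix has Frobenius norm at most $10\sqrt{d/j}$ with probability at least $1-4e^{-j}$.

(e) [8] With probability tending to one as $n\to\infty$, every $p\in\ker A$ satisfies $\|p\|\le C\|p\|_1/\sqrt n$.

**Proposition 2 (Halpern iteration [10]).** Let $\mathcal T$ be nonexpansive on a Hilbert space, with a fixed point $\bar z$. The iterates $z^{l+1}=\frac{l+1}{l+2}\mathcal Tz^l+\frac1{l+2}z^0$ satisfy $\|z^l-\bar z\|\le\|z^0-\bar z\|$ and $\|z^l-\mathcal Tz^l\|\le2\|z^0-\bar z\|/(l+1)$.

Let $L=\ker A$. Let $\Omega_0$ be the event that $A_B$ is invertible and
$$
\tfrac1C\le\sigma_{\min}(A)\le\|A\|\le2,\qquad \|u\|,\|y^*\|\le C\sqrt n,\qquad b^\top y^*,\ \|s^*\|_1\ge n/C .
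$$
By Proposition 1(b) and Chernoff bounds, $\Omega_0$ has probability at least $1-Ce^{-n/C}$. On this event $\|b\|\asymp\|c\|\asymp\sqrt n$, because $c^\top x^*=b^\top y^*$.

**Lemma 1.** On $\Omega_0$, every triple has the following properties.

(a) If $\mathrm{KKT}\le1/2$, then $\mathcal R+\mathcal G\le C\,\mathrm{KKT}$. If $\mathcal R+\mathcal G\le1/C$, then $\mathrm{KKT}\le C(\mathcal R+\mathcal G)$.

(b) Let $(\bar x,\bar y,\bar s)$ be a triple with zero residual. Put $p=x-\bar x$, $q=s-\bar s$ and $r=\max\{\|p\|,\|q\|\}/\sqrt n$. Then
$$
\operatorname{dist}(p,L)+\operatorname{dist}(q,L^\perp)\le C\mathcal R\sqrt n,\quad |\langle p,q\rangle|\le C\mathcal Rrn,\quad \|y-\bar y\|\le C(r+\mathcal R)\sqrt n.
$$

(c) $x^\top s=n\mathcal G+\langle x-x^*,s-s^*\rangle$.

*Proof.* We have
$$
c^\top x-b^\top y^*=\langle s^*,x\rangle+\langle y^*,Ax-b\rangle,\qquad b^\top y^*-b^\top y=\langle x^*,s\rangle+\langle x^*,c-A^\top y-s\rangle.
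$$
So the numerator of the relative gap is within $Cn\mathcal R$ of $n\mathcal G$. Its denominator is within $n\mathcal G+Cn\mathcal R$ of $1+2b^\top y^*\asymp n$. This gives (a). Part (b) follows from $\sigma_{\min}(A)\ge1/C$ and $|\langle p,q\rangle|\le\|P_L^\perp p\|\|q\|+\|p\|\|P_Lq\|$. Part (c) follows from $\langle x^*,s^*\rangle=0$. ∎

## 3 Barrier PDHG with the softplus barrier

For $\nu>0$ consider the barrier problem
$$
\min_{x}\ c^\top x+\nu^2\sum_i\phi(x_i/\nu)\quad\text{s.t.}\quad Ax=b,\ x>0,\tag{2}
$$
where $\phi'=-\psi$ and
$$
\psi(v)=1/v\quad\text{(logarithmic)},\qquad\text{or}\qquad\psi(v)=-\log(1-e^{-v})\quad\text{(softplus)}.
$$
The softplus barrier is $\phi(v)=\sum_{l\ge1}e^{-lv}/l^2$. It is bounded, but its slope at zero is infinite. In both cases $\psi$ is a convex decreasing involution of $(0,\infty)$ with $\psi(v)\le1/v$ and $|\psi'(v)|\le1/v^2$. For softplus we also have $\psi(v)\le1/(e^v-1)\le6/v^3$.

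Let $\pi_\nu$ be the proximal map of $\nu^2\phi(\cdot/\nu)$, and let $\Gamma_\nu$ be the curve $s=\nu\psi(x/\nu)$. We include the projection as the case $\nu=0$.

| step | $\pi_\nu(v)$ | $\Gamma_\nu\subset\mathbb R^2_+$ |
|---|---|---|
| projection | $\max\{v,0\}$ | $xs=0$ |
| logarithmic | $\frac12\big(v+\sqrt{v^2+4\nu^2}\big)$ | $xs=\nu^2$ |
| softplus | $\nu\log(1+e^{v/\nu})$ | $e^{-x/\nu}+e^{-s/\nu}=1$ |

A triple *lies on* $\Gamma_\nu$ if every pair $(x_i,s_i)$ does. With step sizes $1$ and $1/8$, one PDHG step $z^+=(x^+,y^+)=\mathcal T_\nu z$ from $z=(x,y)$ is
$$
v=x+A^\top y-c,\qquad x^+=\pi_\nu(v),\qquad s^+=x^+-v,\qquad y^+=y-\tfrac18\big(A(2x^+-x)-b\big).\tag{3}
$$
It produces the triple $(x^+,y^+,s^+)$, which lies on $\Gamma_\nu$.

**Lemma 2.** On $\Omega_0$, the matrix $Q=\begin{bmatrix}I&A^\top\\A&8I\end{bmatrix}$ has spectrum in $[1/3,9]$, and $\mathcal T_\nu$ is nonexpansive in the $Q$-norm. The triple produced by (3) has $\mathcal R\le3\|z-z^+\|_Q/\sqrt n$. There is a triple $(\bar x,\bar y,\bar s)$ on $\Gamma_\nu$ with zero residual, and $\bar z_\nu=(\bar x,\bar y)$ is a fixed point of $\mathcal T_\nu$.

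*Proof.* The spectral bound follows from $\|A\|\le2$. By (3),
$$
Q(z-z^+)=(c-A^\top y^+-s^+,\ Ax^+-b).
$$
This gives the residual bound. The right side is a monotone operator of $z^+$, so $\mathcal T_\nu$ is a resolvent in the $Q$-inner product and is nonexpansive.

For $\nu=0$ take $\bar z_0=z^*$. Let $\nu>0$. Since $A_B$ is invertible and $u>0$, problem (1) has a strictly positive feasible point and bounded sublevel sets. The barrier is strictly convex, grows sublinearly at infinity, and has slope $-\infty$ at zero. Hence (2) has a unique minimizer, and its optimality conditions give the required triple. ∎

The algorithm combines the outer loop of [21] with the restarted Halpern scheme of [14].

> **Algorithm 1.** Choose one of the three steps and a tolerance $\epsilon$. Set $z=0$. For $j=0,1,2,\dots$ run the following *phase*.
>
> 1. Set $\nu=\nu_j=2^{-j}$, or $\nu_j=0$ for the projection. Set $\delta_j=16^{-j}$ for softplus and $\delta_j=4^{-j}$ otherwise.
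> 2. For $\theta=1,\frac12,\frac14,\dots,\delta_j$ run one *epoch*: apply the Halpern iteration for $\mathcal T_\nu$ from $z^0=z$ until the triple produced by $\mathcal T_\nu z^l$ has $\mathcal R\le\theta$, and then set $z=\mathcal T_\nu z^l$.
> 3. Stop if the last triple has $\mathrm{KKT}\le\epsilon$.

For the logarithmic barrier $\delta_j=\mu$, which corresponds to the practical inner stopping rule of [21].

### 3.1 Error bounds

Fix a scale $t\in(0,1]$ and define
$$
k=nt^\alpha,\qquad\omega_i=\max\{1,u_i/t\},\qquad\omega(S)=\sum_{i\in S}\omega_i,\qquad\Psi_i(\zeta)=\min\{\omega_i^2\zeta^2,\ \omega_i|\zeta|,\ \omega_i\}.
$$
Let $a_i=1/\omega_i$ if $u_i>t$, and $a_i=0$ otherwise. Since $\alpha<2$, we have $\mathbb E\omega_i^{-2}\le Ct^\alpha$. A Chernoff bound then gives a constant $C_0$ such that, with probability at least $1-e^{-k}$,
$$
\sum_i\omega_i^{-2}\le C_0k.\tag{4}
$$
When (4) holds, at most $C_0k$ indices have $u_i\le t$, and $\|a\|^2\le C_0k$. Moreover $e^{-v}\le v^{-2}$ implies, for all $\eta>0$,
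$$
\sum_{S\subset\{1,\dots,n\}}2^{|S|}e^{-\eta\omega(S)}=\prod_i(1+2e^{-\eta\omega_i})\le e^{2C_0k/\eta^2}.\tag{5}
$$

The first lemma shows that it is costly to move a variable whose slack is large.

**Lemma 3.** Let $0\le\nu\le t$, and let $(x,s),(x',s')\in\Gamma_\nu$ with $s'\ge t\omega_i/2$. For every $\rho>0$,
$$
\Psi_i\Big(\frac{x-x'}\rho\Big)\le\frac{16\,(x-x')(s'-s)}{\rho\min\{\rho,t\}}.
$$

*Proof.* Put $\zeta=x-x'$. The curve is decreasing, so $\zeta(s'-s)=|\zeta||s-s'|$. If $|s-s'|\ge t\omega_i/4$, this product is at least $t\omega_i|\zeta|/4$. Otherwise $s,s'\ge t\omega_i/4$. Then $\zeta=0$ if $\nu=0$, and $|\psi'(v)|\le v^{-2}$ gives $|\zeta|\le16|s-s'|/\omega_i^2$ if $\nu>0$. So the product is at least $\omega_i^2\zeta^2/16$. Either bound implies the claim. ∎

**Definition 3.** A vector $p\in\mathbb R^n$ is *$D$-admissible* if, for some $\lambda\in[0,1]$,
$$
\|p\|\le\sqrt n,\qquad\operatorname{dist}(p,L)\le Dk/\sqrt n,\qquad\sum_{i\in N}\Psi_i(p_i-\lambda a_i)\le Dk.
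$$

The next lemma is the main geometric step. An almost feasible direction that changes the nonbasic variables little must be spread over the basic variables. In particular, it must decrease many nearly degenerate ones.

**Lemma 4.** For every $D\ge1$ there is $K=K(D)\ge1$ with the following property. If $t\le1/K$ and $k\ge1$, then with probability at least $1-Ce^{-k}$ every $D$-admissible $p$ satisfies:

(a) $|\langle a_B,p_B\rangle|\le Kk$;

(b) $\omega(\{i\in B:|p_i|\ge\omega_i/D\})\le Kk$;

(c) if $\|p\|=\sqrt n$, then at least $2Dk$ indices $i\in B$ have $\omega_i\le K$ and $p_i\le-1/20$.

*Proof.* Condition on $B$ and on $u$ satisfying (4). The subspace $L$ is uniformly distributed and has dimension $d=n-m$. We may therefore realize it as the range of an $n\times d$ Gaussian matrix $H$, whose row blocks $H_B$ and $H_N$ are independent. The block $H_N$ is square.

Except with probability $Ce^{-n/C}$, the singular values of $H$ lie in $[\sqrt n/C,2\sqrt n]$. Every admissible vector then has the form
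$$
p=Hv+e,\qquad\|v\|\le C,\qquad\|e\|\le Dk/\sqrt n\le D\sqrt k.
$$
We first confine $v$ to a set of small width that depends only on $H_N$.

*Step 1: the set of possible $v$.* Let
$$
\mathcal Z=\Big\{\zeta+\lambda a_N:\ \|\zeta\|_\infty\le1,\ \sum_{i\in N}\Psi_i(\zeta_i)\le Dk,\ |\lambda|\le1\Big\}\subset\mathbb R^N.
$$
For $|\zeta_i|\le1$ we have $\zeta_i^2\le\Psi_i(\zeta_i)$ and
$$
g_i\zeta_i-\Psi_i(\zeta_i)\le\max\{g_i^2/(4\omega_i^2),\ (|g_i|-\omega_i)_+\}\le(g_i^2+|g_i|^3)/\omega_i^2.
$$
By (4), $\mathcal Z\subset C_D\sqrt k\,\mathbb B$ and $\mathrm w(\mathcal Z)\le C_Dk$.

For admissible $p$, the set $S=\{i\in N:|p_i-\lambda a_i|>1\}$ has $\omega(S)\le Dk$. Hence $v$ belongs to the union $\mathcal V$, over all $S\subset N$ with $\omega(S)\le Dk$, of the sets
$$
\mathcal V_S=\big\{v:\ \|v\|\le C,\ H_Nv\in\mathbb R^S+\mathcal Z+(Dk/\sqrt n)\mathbb B\big\}.
$$
By (5), this union has at most $e^{C_Dk}$ members.

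*Step 2: the width of $\mathcal V$.* Let $j=\lceil k\rceil+4$. Let $R$ be the pseudoinverse of the first $d-j$ columns of $H_N$, extended by $j$ zero rows. Then $I-RH_N$ has rank at most $j$. By Proposition 1(d), $\|R\|_F\le C\sqrt{n/k}$ except with probability $4e^{-k}$.

The matrix $R$ has the same law as $RO$, where $O$ is independent and uniform in $SO(d)$. Fix $R$ with $\|R\|_F\le C\sqrt{n/k}$. The function $O\mapsto\mathrm w(RO\mathcal Z)$ has mean
$$
\frac{\mathbb E\|R^\top g\|}{\mathbb E\|g\|}\,\mathrm w(\mathcal Z)\le C_D\sqrt k,
$$
and its Lipschitz constant is at most $C_D\sqrt k\,\|R\|_F\le C_D\sqrt n$. By Proposition 1(a), $\mathrm w(R\mathcal Z)\le C_D\sqrt k$ except with probability $Ce^{-k}$.

The subspace $F_S=\operatorname{range}(I-RH_N)+R\,\mathbb R^S$ has dimension at most $C_Dk$, and
$$
\mathcal V_S\subset F_S+R\mathcal Z+(Dk/\sqrt n)R\,\mathbb B.
$$
Split $v$ into its components in $F_S$ and $F_S^\perp$. Orthogonal projection does not increase width, so
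$$
\mathrm w(\mathcal V_S)\le C\sqrt{\dim F_S}+\mathrm w(R\mathcal Z)+(Dk/\sqrt n)\|R\|_F\le C_D\sqrt k.
$$
Proposition 1(a) now gives $\mathrm w(\mathcal V)\le C_D\sqrt k$.

*Step 3: parts (a) and (b).* Condition on $H_N$. For a fixed $z\in\mathbb R^B$, the vector $H_B^\top z$ is $\|z\|$ times a Gaussian vector. Thus, except with probability $e^{-\theta^2}$,
$$
\langle z,p_B\rangle\le\|z\|\,(C_D\sqrt k+C\theta)\quad\text{for all admissible }p.\tag{6}
$$
Taking $z=\pm a_B$ and $\theta^2=k$ proves (a).

For (b), apply (6) to every sign vector on every $S\subset B$, with $\theta^2=\eta\,\omega(S)+(1+2C_0/\eta^2)k$. By (5) the total failure probability is at most $e^{-k}$. For the set $S$ in (b), using $|S|\le\omega(S)$, we obtain
$$
\omega(S)/D\le\sum_{i\in S}|p_i|\le C_{D,\eta}\sqrt{k\,\omega(S)}+C\sqrt\eta\,\omega(S).
$$
Choosing $\eta$ with $C\sqrt\eta\le1/(2D)$ proves (b).

*Step 4: part (c).* Let $I_K=\{i\in B:\omega_i\le K\}$. Since $Kt\le1$, a Chernoff bound gives $|I_K|\ge K^\alpha k/C$, except with probability $e^{-k}$ when $K$ is large. If $\|p\|=\sqrt n$ and $Dt^\alpha\le1/3$, then $\|v\|\ge1/3$.

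Let $\varphi$ equal $1$ below $-1/10$, equal $0$ above $-1/20$, and be linear in between. For a fixed $v$ with $\|v\|\ge1/3$, each row $h_i$ of $H_B$ satisfies $\mathbb E\varphi(\langle h_i,v\rangle)\ge0.38$. The supremum in Proposition 1(c), with the sum taken over $I_K$, is a $C\sqrt{|I_K|}$-Lipschitz function of $H_B$. The vector $e$ changes the sum by at most $20D\sqrt{|I_K|k}$. Hence, except with probability $e^{-k}$, every admissible $p$ of norm $\sqrt n$ satisfies
$$
\sum_{i\in I_K}\varphi(p_i)\ge0.38\,|I_K|-C_D\sqrt{|I_K|k}.
$$
The right side is at least $2Dk$ when $K$ is large. ∎

The model is symmetric under the exchange of $(L,B,x)$ with $(L^\perp,N,s)$. So Lemma 4 has a dual form, which we apply to slack vectors.

The next two proofs fix three constants $D_0,D_1,D_2$ that depend only on $\alpha,\gamma$. Let $t_0$ be a sufficiently small power of two, with $t_0\le1/K(D_i)$ for $i=0,1,2$. For $t\le t_0$ with $k\ge1$, let $\Omega(t)$ be the event that $\Omega_0$, (4) and both forms of Lemma 4 hold for these three constants. Its probability is at least $1-Ce^{-k}$.

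**Proposition 3 (Distance to the optimum).** There is a constant $M\ge4$, a power of two, such that the following holds on $\Omega(t)$. Suppose a triple has $\mathcal R\le t^{1+\alpha}$ and satisfies one of:

(i) $\mathcal G\le t^{2+\alpha}$;

(ii) it lies on the softplus curve $\Gamma_\nu$ with $\nu\le t$;

(iii) $x_is_i=\nu^2$ for all $i$, with $0\le\nu\le t/M$.

Put $p=x-x^*$, $q=s-s^*$ and $r=\max\{\|p\|,\|q\|\}/\sqrt n$. Then $r\le Mt$, and the set
$$
E=\{i\in B:|p_i|\ge t\omega_i/2\}\cup\{i\in N:|q_i|\ge t\omega_i/2\}
$$
has $\omega(E)\le Mk$. In case (ii) we also have
$$
\mathcal G\le C(\nu^2t^\alpha+\mathcal Rr).\tag{7}
$$

*Proof.* Let $\rho=\max\{r,t\}$. We first show that $p/\rho$ and $q/\rho$ are $D_0$-admissible, in the primal and the dual sense respectively, for a constant $D_0$. The first two conditions of Definition 3 follow from Lemma 1(b), which also gives $|\langle p,q\rangle|\le Ct\rho k$.

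*Cases (i) and (ii).* In case (ii), consider $i\in N$. If $s_i\le u_i/2$, then $x_is_i\le u_ix_i/2$. Otherwise
$$
x_is_i\le\nu^2\min\{1,6\nu^2/s_i^2\}\le24\nu^2\omega_i^{-2}.
$$
The symmetric bounds hold on $B$, so $x^\top s\le n\mathcal G/2+24C_0\nu^2k$. Together with Lemma 1(b,c), this proves (7).

Thus $n\mathcal G\le Ct\rho k$ in both cases. Treating the indices with $u_i\le t$ separately, we get
$$
\sum_{i\in N}\Psi_i(p_i/\rho)\le C_0k+\frac{n\mathcal G}{t\rho}\le Ck,
$$
and likewise for $q$ on $B$.

*Case (iii).* Put $\lambda=\nu^2/t^2$. If $u_i>t$, then $(\lambda ta_i,u_i)\in\Gamma_\nu$. Define
$$
\Delta=-\sum_{i\in N,\ u_i>t}(p_i-\lambda ta_i)q_i-\sum_{i\in B,\ u_i>t}(q_i-\lambda ta_i)p_i.
$$
Each summand of $\Delta$ is a nonnegative product of the kind in Lemma 3. The remaining indices have $p_iq_i\le x_is_i\le t^2$. Hence, for a constant $C_1$,
$$
\Delta\le C_1t\rho k+\lambda t\big(|\langle a_B,p_B\rangle|+|\langle a_N,q_N\rangle|\big).\tag{8}
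$$
Let $\rho'=\max\{\rho,\Delta/(2C_1tk)\}$. By Lemma 3,
$$
\sum_{i\in N}\Psi_i\Big(\frac{p_i-\lambda ta_i}{\rho'}\Big)\le C_0k+\frac{16\Delta}{t\rho'}\le(C_0+32C_1)k,
$$
and likewise for $q$. So $p/\rho'$ and $q/\rho'$ are $D_0$-admissible, with $D_0$ independent of $M$. Lemma 4(a) and (8) give
$$
\Delta\le\big(C_1+2K(D_0)/M^2\big)\,t\rho'k<2C_1t\rho'k
$$
when $M$ is large. Therefore $\rho'=\rho$.

*Conclusion.* If $r>t$, one of $p/r$ and $q/r$ has norm $\sqrt n$, say the first. By Lemma 4(c), some $i\in B$ has
$$
0\le x_i=u_i+p_i\le K(D_0)t-r/20.
$$
So $\rho\le20K(D_0)t$ in all cases. Every $i\in E\cap B$ then has $|p_i|/\rho\ge\omega_i/(40K(D_0))$, and similarly on $N$. Lemma 4(b) with $D_1=\max\{D_0,40K(D_0)\}$ gives $\omega(E)\le2K(D_1)k$. It remains to take $M$ large enough. ∎

We can now show that the nearly degenerate coordinates make the barrier problem well conditioned.

**Theorem 1 (Error bound for the barrier problem).** Let $t=M\nu\le t_0$. On $\Omega(t)$, for either barrier, every triple on $\Gamma_\nu$ with $\mathcal R\le t^{1+\alpha}$ satisfies
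$$
\|(x,y)-\bar z_\nu\|\le C\nu^{-\alpha}\,\mathcal R\sqrt n.
$$

*Proof.* Put $p=x-\bar x$, $q=s-\bar s$ and $r=\max\{\|p\|,\|q\|\}/\sqrt n$. Proposition 3 applies to both triples, so $r\le2Mt$. Let $E$ be the exceptional set of $(\bar x,\bar y,\bar s)$.

Suppose that $r>0$ and $\mathcal R\le\eta t^\alpha r$ for some $\eta\le1$. By Lemma 1(b), it suffices to show that $\eta\ge1/C$. By symmetry we may assume $\|p\|=r\sqrt n$. Since $\Gamma_\nu$ is decreasing,
$$
\sum_i|p_iq_i|=-\langle p,q\rangle\le C\eta kr^2.\tag{9}
$$
If $i\in N\setminus E$ and $u_i>t$, then $\bar s_i\ge t\omega_i/2$, and Lemma 3 gives $\Psi_i(p_i/r)\le32M|p_iq_i|/r^2$. The other indices of $N$ contribute at most $(M+C_0)k$ to $\sum_{i\in N}\Psi_i(p_i/r)$. Hence $p/r$ is $D_2$-admissible for a constant $D_2\ge M$ that does not depend on $\eta$.

Let $K=K(D_2)$. By Lemma 4(c), at least $2D_2k-Mk\ge k$ indices $i\in B\setminus E$ have $\omega_i\le K$ and $p_i\le-r/20$. For these indices $0<x_i<\bar x_i\le2Kt=2KM\nu$. Convexity of $\psi$ gives $|q_i|\ge|\psi'(2KM)|\,|p_i|$. Thus
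$$
\sum_i|p_iq_i|\ge|\psi'(2KM)|\,kr^2/400.
$$
Comparison with (9) gives $\eta\ge1/C$. ∎

### 3.2 Convergence of Algorithm 1

**Theorem 2 (Upper bounds).** Let $\epsilon\in(0,1/2)$, and let $\beta$ be $\beta_{\rm proj}$, $\beta_{\log}$ or $\beta_{\rm sp}$ according to the step used. With probability at least $1-C\exp(-n\epsilon^\beta/C)$, Algorithm 1 stops after at most
$$
C\,\epsilon^{-\beta}\log(1/\epsilon)
$$
PDHG steps. The logarithmic factor can be omitted for the projection, and for the logarithmic barrier when $\alpha\ge1$.

*Proof.* Let $t(\nu,\theta)$ be the smallest power of two with $t\ge M\nu$ and $t^{1+\alpha}\ge2\theta$. Put $t_j=t(\nu_j,\delta_j)$. For the projection, the logarithmic barrier and the softplus barrier we have, respectively,
$$
t_j\asymp4^{-j/(1+\alpha)},\qquad t_j\asymp4^{-j/\max\{2,1+\alpha\}},\qquad t_j\asymp2^{-j}.
$$
Let $C_*$ be a large constant. Let $J$ be the first index with $2^{-(2+\alpha)J}\le\epsilon/C_*$ for softplus, and with $4^{-J}\le\epsilon/C_*$ otherwise. Then $t_J\le t_0$ and $t_J^\alpha\asymp\epsilon^\beta$.

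We may assume $nt_J^\alpha\ge1$, since otherwise the claim is empty. We work on the intersection of the events $\Omega(t)$ over the powers of two in $[t_J,t_0]$, which has the stated probability.

*The iterates are bounded.* If $t_j\le t_0$, Proposition 3 and Lemma 1(b) give $\|\bar z_{\nu_j}-z^*\|\le Ct_j\sqrt n$. For the other $j$, the barrier solution has $\mathcal G=\bar x^\top\bar s/n\le1$. Its convex combination with the optimal triple, with weight $t_0^{2+\alpha}$ on the barrier solution, satisfies case (i) at scale $t_0$. So the same bound holds.

By Lemma 2 and Proposition 2, no epoch increases the $Q$-distance to the current fixed point. Since $\sum_jt_j\le C$, all iterates stay within $C\sqrt n$ of that point.

*Length of an epoch.* By the same two results, an epoch takes at most $1+C\|z^0-\bar z_\nu\|/(\theta\sqrt n)$ steps. Let $t=t(\nu,\theta)$. If $t>t_0$, then $\theta\ge1/C$, and the epoch takes at most $C$ steps.

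If $t\le t_0$, the epoch is not the first of its phase. So $z^0$ comes from a triple on $\Gamma_\nu$ with $\mathcal R\le2\theta\le t^{1+\alpha}$. We claim that
$$
\|z^0-\bar z_\nu\|\le Ct^{-\alpha}\theta\sqrt n.
$$
If $t=M\nu$, this is Theorem 1. If $t>M\nu$, minimality gives $t^{1+\alpha}\le C\theta$, and the claim follows by applying Proposition 3 to both triples. The epoch therefore takes at most $Ct^{-\alpha}$ steps.

*Total count.* Phase $j$ has at most $4j+1$ epochs, each of length at most $Ct_j^{-\alpha}$. Summing over $j\le J$ gives the stated bound. Each epoch also takes at most $C\theta^{-\alpha/(1+\alpha)}$ steps. Summing these geometric series instead gives the last sentence of the theorem.

*Termination.* At the end of phase $J$ we have $\mathcal R\le\delta_J$ and $r\le Mt_J$. For the projection and the logarithmic barrier, Lemma 1(b,c) gives $\mathcal G\le\nu_J^2+C\delta_J$. For softplus, (7) gives $\mathcal G\le C\nu_J^{2+\alpha}$. By Lemma 1(a), $\mathrm{KKT}\le\epsilon$ when $C_*$ is large. ∎

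*Remark 1.* For softplus, Theorem 1 shows that further epochs at the final value of $\nu$ reduce $\mathcal R$ to any $\epsilon'<\epsilon$ in $C\epsilon^{-\beta_{\rm sp}}\log(1/\epsilon')$ steps. By (7), the relative gap remains $O(\epsilon)$. Very accurate feasibility at a prescribed gap is also the goal of the feasibility polishing step of PDLP [1].

## 4 Lower bounds on random LP instances

A *$T$-product algorithm* receives $b$ and $c$ and makes at most $T$ adaptively chosen products with $A$ or $A^\top$. It may be randomized, may know the model, and may perform arbitrary measurable computations on real numbers.

In this section $T$ is fixed and $n\to\infty$. All statements hold for every sequence of algorithms. We write $o_P$ and $O_P$ for orders in probability.

### 4.1 Distance to the solution after $T$ products

In this subsection $u$ stands for $u_B\in\mathbb R^m$. Let $Y(\lambda)=\lambda u+\mathsf B(\lambda)$, where $\mathsf B$ is an independent standard Brownian motion in $\mathbb R^m$. Define
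$$
\operatorname{mmse}(\Lambda)=\mathbb E\big(u_1-\mathbb E[u_1\mid Y_1(\Lambda)]\big)^2.
$$

**Lemma 5.** For all $\Lambda\ge0$, we have $1/\operatorname{mmse}(\Lambda)\le\Lambda+C(1+\Lambda)^{1-\alpha/2}$.

*Proof.* The function $\operatorname{mmse}$ is positive and nonincreasing, so it suffices to treat small $\sigma=\Lambda^{-1/2}$. Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density and let $\mathcal J(f)=\int f'^2/f$ be the Fisher information. Brown's identity states that $\operatorname{mmse}(\Lambda)=\sigma^2-\sigma^4\mathcal J(f*\varphi_\sigma)$.

Write $f=f_0+f_1$ with $f_1(v)=f(v)\min\{1,v/\sigma\}^2$. The functional $\mathcal J$ is convex, positively homogeneous and translation invariant. Therefore
$$
\mathcal J(f*\varphi_\sigma)\le\sigma^{-2}\int f_0+\mathcal J(f_1)\le C\sigma^{\alpha-2}+C\int_0^\infty f_1(v)(v^{-2}+v^2)\,dv\le C\sigma^{\alpha-2}.
$$
Hence $\operatorname{mmse}(\Lambda)\ge\Lambda^{-1}(1-C\Lambda^{-\alpha/2})$, which gives the claim. ∎

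The next lemma shows that finitely many exact measurements add almost nothing to the observation of $Y$.

**Lemma 6.** Fix $\Lambda\ge0$ and an integer $J$. An observer knows $\|u\|^2$ and a variable $\mathcal Y$, which consists of the path $Y$ on $[0,\Lambda]$ and independent randomness. It adaptively chooses $J$ vectors and learns their inner products with $u$. If $V$ is their span, then
$$
\|P_V^\perp u\|^2\ge m\big(\operatorname{mmse}(\Lambda)-o_P(1)\big).
$$

*Proof.* We may assume that the vectors are orthonormal. Let $\ell\in\mathbb R^{J+1}$ list $\|u\|^2$ and the $J$ answers. Let $\tilde u=u+\delta g$, with $g$ an independent Gaussian vector and $\delta\in(0,1)$. We bound the mutual information
$$
I(\tilde u;\ell\mid\mathcal Y)=h(\ell\mid\mathcal Y)-h(\ell\mid\tilde u,\mathcal Y),
$$
where $h$ is differential entropy. Second moments give $h(\ell\mid\mathcal Y)\le C_J\log m$.

Given $(\tilde u,\mathcal Y)$, let $\mathsf Q$ be the law that $\ell$ would have if $u$ were drawn from $\mathcal N(\tilde u,\delta^2I)$. For fixed orthonormal directions, $\mathsf Q$ has a continuous density bounded by $\delta^{-J-2}$. Indeed, the $J$ answers are independent normal variables, and the remaining squared norm is $\delta^2$ times an independent noncentral chi-square variable, whose density is at most $1/2$.

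The same bound holds for adaptive directions. Given any initial segment of $\ell$, the conditional law of the vector is the Gaussian density restricted to a sphere. That sphere is the same as if the directions used so far had been fixed in advance. So the successive conditional densities agree with those of the fixed case.

This density bound and the data processing inequality give
$$
-h(\ell\mid\tilde u,\mathcal Y)\le\log\delta^{-J-2}+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(u\mid\tilde u,\mathcal Y)\,\big\|\,\mathcal N(\tilde u,\delta^2I)\big).
$$
The last term equals $h(\tilde u\mid\mathcal Y)-h(u\mid\mathcal Y)=m\,\varepsilon(\delta)$, where
$$
\varepsilon(\delta)=h(u_1+\delta g_1\mid Y_1(\Lambda))-h(u_1\mid Y_1(\Lambda))\ge0.
$$
These entropies are finite, and entropy is upper semicontinuous under weak convergence with convergent second moments. So $\varepsilon(\delta)\to0$ as $\delta\to0$. Given $\mathcal Y$, the coordinates of $\tilde u$ are independent, and hence
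$$
\sum_iI(\tilde u_i;\ell\mid\mathcal Y)\le I(\tilde u;\ell\mid\mathcal Y)\le m\,\varepsilon(\delta)+o(m).\tag{10}
$$

Let $\hat u=\mathbb E[u\mid\mathcal Y]$ and $\hat u'=\mathbb E[u\mid\mathcal Y,\ell]$. These are also the conditional means of $\tilde u$. If two laws are at total variation distance $\tau$, the squared difference of their means is at most $2\tau$ times the sum of their second moments. The Cauchy–Schwarz and Pinsker inequalities, with $\mathbb E\tilde u_i^4\le C$, therefore give
$$
\mathbb E(\hat u_i'-\hat u_i)^2\le C\,I(\tilde u_i;\ell\mid\mathcal Y)^{1/2}.
$$
Since $\delta$ is arbitrary, (10) implies $\mathbb E\|\hat u'-\hat u\|^2=o(m)$.

The observer knows $P_V$ and $P_Vu$, so $P_Vu=P_V\hat u'$. Thus $\|P_Vu\|\le\|\hat u\|+o_P(\sqrt m)$. By the law of large numbers, $\|u\|^2-\|\hat u\|^2=m(\operatorname{mmse}(\Lambda)+o_P(1))$. ∎

**Proposition 4.** With probability tending to one, the output $x$ of a $T$-product algorithm satisfies
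$$
\|x-x^*\|\ge\sqrt n\,\big(C(T+1)\big)^{-1/\alpha}.
$$

*Proof.* Reveal $B$, $A_N$, $s^*$ and $\xi$ to the algorithm. Then $c$ can be computed from $b$ with one product. It remains to estimate $u$ from $Gu$ and from products with the $m\times m$ Gaussian matrix $G=\sqrt nA_B$ and its transpose.

After increasing $T$ by two, we may put the algorithm in the following form. Round $j=1,\dots,T$ asks for $G^\top w_j$ and then for $Gv_j$. Each of the families $(w_j)$ and $(v_j)$ is orthonormal, and the estimate lies in the span of the $v_j$. Define
$$
W_j=\operatorname{span}(w_1,\dots,w_j),\quad V_j=\operatorname{span}(v_1,\dots,v_j),\quad U_j=V_j+\mathbb Ru,\quad e_j=P_{V_j}^\perp u.
$$
We must bound $\|e_T\|$ from below. Let $\tilde v_0,\tilde v_1,\dots$ be the Gram–Schmidt orthonormalization of $u,v_1,v_2,\dots$. We stop the construction if some $e_j$ vanishes. Step 4 shows that this has probability $o(1)$.

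*Step 1: the law of the answers.* We use Gaussian conditioning as in [3]. Given $u$ and the past answers, $G$ is known on the current $U$ and $G^\top$ is known on the current $W$. The remaining block is still Gaussian. Hence the answers can be generated by
$$
G\tilde v_j=P_{W_j}G\tilde v_j+P_{W_j}^\perp h_j,\tag{11}
$$
$$
G^\top w_j=P_{V_{j-1}}G^\top w_j+\kappa_je_{j-1}+\chi_j\vartheta_j,\qquad\kappa_j=\frac{\langle w_j,Ge_{j-1}\rangle}{\|e_{j-1}\|^2}.\tag{12}
$$
In each formula the first term on the right is determined by the past. Given $u$ and the past, $h_j$ is Gaussian, $\chi_j^2$ is chi-square with $m-j$ degrees of freedom, and $\vartheta_j$ is an independent uniform unit vector in $U_{j-1}^\perp$.

*Step 2: the total signal is bounded.* Let $d_j=e_j/\|e_j\|^2$. This is the unique vector in $U_j$ that is orthogonal to $V_j$ and has $\langle d_j,u\rangle=1$. Consequently $P_{U_{i-1}}d_{j-1}=d_{i-1}$ for $i\le j$.

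Write $d_{j-1}=\sum_{l<j}\zeta_l\tilde v_l$. By (11), for $i\le j$,
$$
\kappa_i=\sum_{l<i}\zeta_l\langle w_i,h_l\rangle=\Big\langle w_i,\sum_{l<j}\zeta_lh_l\Big\rangle-\sum_{i\le l<j}\zeta_l\langle w_i,h_l\rangle.
$$
For $l\ge i$, the variable $\langle w_i,h_l\rangle$ is standard normal. The matrix with columns $h_l$ has norm $\sqrt m+O_P(1)$. Since $\|\zeta\|=1/\|e_{j-1}\|$, Bessel's inequality gives
$$
\sum_{i\le j}\kappa_i^2\le(1+o_P(1))\,m/\|e_{j-1}\|^2.\tag{13}
$$

*Step 3: simulation by the observer of Lemma 6.* The observer draws the $h_j$ itself and measures each $\langle v_j,u\rangle$. It then knows $Gu=\|u\|h_0$ and the coefficients that express $v_j$ in terms of $\tilde v_0,\dots,\tilde v_j$. So it can compute $Gv_j$ from (11), and it can compute $\kappa_{j+1}$.

To produce (12), it sets $\lambda_0=0$ and $\lambda_j=\lambda_{j-1}+\kappa_j^2+1/(2T)$, and reads
$$
Y_j=\frac{Y(\lambda_j)-Y(\lambda_{j-1})}{\sqrt{\lambda_j-\lambda_{j-1}}}=\sqrt{\kappa_j^2+\tfrac1{2T}}\;u+g_j.
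$$
By the strong Markov property, $g_j$ is Gaussian given $u$ and the past. The observer also draws $\chi_j$ and a Gaussian vector $g_j'$, and measures $\langle Y_j,u\rangle$ and $\langle g_j',u\rangle$. It now knows the Gram matrix of the three vectors
$$
e_{j-1},\qquad P_{V_{j-1}}^\perp Y_j,\qquad P_{V_{j-1}}^\perp g_j'.
$$
Using only this matrix, $\kappa_j$ and $\chi_j$, it chooses the coefficients of a linear combination $Z$ of the last two vectors such that
$$
\langle Z,e_{j-1}\rangle=\kappa_j\|e_{j-1}\|^2,\qquad\|Z\|^2=\kappa_j^2\|e_{j-1}\|^2+\chi_j^2.
$$

The plane of these two vectors contains a line orthogonal to $e_{j-1}$. So $Z$ exists if the squared cotangent of the angle between $P_{V_{j-1}}^\perp Y_j$ and $e_{j-1}$ is at least the prescribed value $\kappa_j^2\|e_{j-1}\|^2/\chi_j^2$. Suppose that $|\kappa_j|$ and $m/\|e_{j-1}\|^2$ are bounded independently of $m$. Then these two quantities are, respectively,
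$$
(1+o_P(1))\big(\kappa_j^2+\tfrac1{2T}\big)\frac{\|e_{j-1}\|^2}m\qquad\text{and}\qquad(1+o_P(1))\,\kappa_j^2\,\frac{\|e_{j-1}\|^2}m.
$$
So $Z$ exists with probability tending to one.

When it exists, $Z=\kappa_je_{j-1}+\chi_j\vartheta_j$ for a unit vector $\vartheta_j\perp U_{j-1}$. Rotations of $U_{j-1}^\perp$ preserve both the Gram matrix and the conditional law of $(g_j,g_j')$. Hence $\vartheta_j$ is uniform given $u$, the past, $\chi_j$ and the Gram matrix. When $Z$ does not exist, the observer fails, and we continue the sequence of answers with an independent uniform $\vartheta_j$. The answers then have exactly the law of Step 1.

*Step 4: induction.* Define $\Lambda_0=0$ and $\Lambda_j=1+1/\operatorname{mmse}(\Lambda_{j-1})$. We claim that, with probability tending to one, the observer completes round $j$ with $\lambda_j\le\Lambda_j$, and that
$$
\|e_j\|^2\ge m\big(\operatorname{mmse}(\Lambda_j)-o_P(1)\big).\tag{14}
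$$
This is clear for $j=0$. If it holds for $j-1$, then (13) gives
$$
\lambda_j\le1/\operatorname{mmse}(\Lambda_{j-1})+\tfrac12+o_P(1).
$$
So $\lambda_j\le\Lambda_j$ and Step 3 succeeds, with probability tending to one. Apply Lemma 6 to the observer that gives up when it fails or when it would have to read $Y$ beyond $\Lambda_j$. Its $3j$ measurements include $v_1,\dots,v_j$, so (14) follows.

By Lemma 5 and concavity, $(1+\Lambda_j)^{\alpha/2}\le(1+\Lambda_{j-1})^{\alpha/2}+C$. Thus, with probability tending to one,
$$
\|e_T\|^2\ge m/\Lambda_{T+1}\ge m\,\big(C(T+1)\big)^{-2/\alpha}.\qquad∎
$$

### 4.2 When does a barrier help?

A projected PDHG step always produces a triple with $x_is_i=0$ for all $i$. A logarithmic barrier step always produces one with $x_is_i=\mu$ for all $i$. This holds for any step sizes, restart rule and schedule for $\mu$, and it is the only property of the steps that the next theorem uses.

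**Theorem 3 (Lower bounds).** Fix $\epsilon\le1/C$. In each of the following cases, the probability that a $T$-product algorithm returns a triple of the stated kind with $\mathrm{KKT}\le\epsilon$ tends to zero as $n\to\infty$.

(a) $T\le\epsilon^{-\beta_{\rm sp}}/C$, and the triple is arbitrary.

(b) $T\le\epsilon^{-\beta_{\log}}/C$, and all products $x_is_i$ are equal.

(c) $T\le\epsilon^{-\beta_{\rm proj}}/C$, and all products $x_is_i$ are zero.

*Proof.* For fixed $t$, the event $\Omega(t)$ has probability tending to one. By Lemma 1(a), a successful triple has $\mathcal R+\mathcal G\le C\epsilon$. Proposition 3(i) with $t=C\epsilon^{1/(2+\alpha)}$ gives $r\le C\epsilon^{1/(2+\alpha)}$.

In case (b), Lemma 1(b,c) bounds the common product by $\nu^2\le\mathcal G+C\mathcal Rr\le C\epsilon$. So Proposition 3(iii) applies with $t=C\epsilon^{1/\max\{2,1+\alpha\}}$. In case (c) it applies with $\nu=0$ and $t=C\epsilon^{1/(1+\alpha)}$.

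In each case $\|x-x^*\|\le C\epsilon^{\beta/\alpha}\sqrt n$ for the corresponding exponent $\beta$. Proposition 4 excludes this when $T\le\epsilon^{-\beta}/C$ and $\epsilon$ is small. ∎

Implementations, including that of [21], usually test a pair $(x,y)$ with the slack $(c-A^\top y)_+$. This can only decrease the KKT error, so Theorem 2 is unaffected, and Theorem 3(a) covers it already. The other two lower bounds persist if the test is passed twice in a row.

**Proposition 5.** Parts (b) and (c) of Theorem 3 also hold when success means the following. The algorithm returns $\nu$ and a pair $(x,y)$ with $x\ge0$, and both $(x,y)$ and $\mathcal T_\nu(x,y)$ pass this test with tolerance $\epsilon$. Here $\mathcal T_\nu$ is the logarithmic step in (b) and the projected step in (c).

*Proof.* Let $\tilde s=c-A^\top y$ and $d=x^+-x=s^+-\tilde s$. By Lemma 1(a), $\|Ad\|$ and the norm of the negative part of $\tilde s$ are at most $C\epsilon\sqrt n$. By Proposition 3(i), the vectors $x$, $x^+$, $y$ and $\tilde s$ are within $r\sqrt n$ of their optimal values, where $r=C\epsilon^{1/(2+\alpha)}$. In particular $\|s^+\|\le C\sqrt n$. The Cauchy–Schwarz inequality gives
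$$
\nu^2\|s^*\|_1^2\le\langle s^*,x^+\rangle\langle s^*,s^+\rangle\le C\epsilon n^2,
$$
so $\nu^2\le C\epsilon$. Next,
$$
\langle x^+-x^*,\tilde s\rangle=\langle x^+,s^*\rangle-\langle Ax^+-b,y-y^*\rangle\ge-C\epsilon n.
$$
It follows that
$$
\langle x^*,s^+\rangle=n\nu^2-\langle x^+-x^*,\tilde s+d\rangle\le C\epsilon n+r\sqrt n\,\|d\|.
$$
Using $d=x^+-x$ on $N$ and $d=s^+-\tilde s$ on $B$, we obtain $\sum_{i=1}^nu_i|d_i|\le C\epsilon n+r\sqrt n\|d\|$.

Proposition 1(e) gives $\|d\|\le C\|Ad\|+C\|d\|_1/\sqrt n$. Splitting the indices according to whether $u_i\le t$, and using (4), we get
$$
\|d\|\le C\epsilon\sqrt n/t+C\big(t^{\alpha/2}+r/t\big)\|d\|.
$$
For a small constant $t$ and small $\epsilon$, this yields $\|d\|\le C\epsilon\sqrt n$. So the triple $(x^+,y,s^+)$ lies on $\Gamma_\nu$, has $\mathcal R+\mathcal G\le C\epsilon$, and costs one more product. The proof of Theorem 3 applies to it. ∎

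Theorems 2 and 3 together answer the question of [21] for this model.

**Corollary 1.** Let $n\to\infty$ and then $\epsilon\to0$. For $\alpha<1$, the logarithmic barrier is faster than the projection by the factor $\epsilon^{-\alpha(1-\alpha)/(2+2\alpha)}$, up to a logarithm. For $1\le\alpha<2$, the two have the same complexity up to constants. For every $\alpha\in(0,2)$, the softplus barrier is faster than both by a power of $1/\epsilon$, and it is within a factor $O(\log(1/\epsilon))$ of every matrix-vector algorithm.

## 5 Conclusions

Nearly degenerate coordinates prolong the identification phase of projected PDHG, but under a barrier they supply curvature. On Gaussian LPs, the logarithmic barrier gains from this only when such coordinates are abundant, that is, when $\alpha<1$. The softplus barrier has the same cost per iteration and attains the optimal exponent for every $\alpha\in(0,2)$.

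These results are specific to the planted Gaussian model. The constants are not optimized, the lower bounds are asymptotic in $n$, and we report no experiments. It remains open whether the logarithmic factor can be removed, and whether the same exponents govern sparse or structured constraint matrices.
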